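# Parallel Explicit Model Predictive Control without a Contraction Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the real-time model predictive control (MPC) scheme of Jiang, Oravec, Houska and Kvasnica, which runs $\bar m$ splitting iterations per sampling time. Its stability theorem rests on a linear convergence rate that is uniform in the state. We show that such a rate need not exist, and we prove stability without it. We consider undisturbed linear systems with positive definite quadratic costs and closed convex constraints, where the state constraint set is control invariant and the terminal cost is a control Lyapunov function on it. The iteration budget then depends on a single constant $\gamma$, which bounds the optimal solution and its co-states, including that of the initial condition, relative to the state. Such a constant always exists for polyhedral constraints. The unchanged algorithm is exponentially stable if $\bar m>1+144\gamma^4$. If the mean of its last two inputs is applied, $\bar m>2+14\gamma^2$ suffices. An accelerated variant with the same pre-computed maps needs only $\bar m\ge\sqrt2\,\gamma$. For guaranteeing a closed-loop cost of at most twice the optimal value, all three orders are sharp in the worst case over problems and initial guesses. For polyhedral constraints, the budget can also be chosen independently of the horizon.

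## 1 Introduction

Embedded controllers must return an input after a fixed number of operations. Explicit MPC [2] achieves this by storing the solution map of a parametric quadratic program (QP), but the size of this map can grow exponentially with the horizon. Jiang, Oravec, Houska and Kvasnica [1] proposed to store only the maps of single-stage QPs and to coordinate them by $\bar m$ iterations of a variant of ALADIN [3]. Their main result [1, Theorem 2] asserts asymptotic stability if

$$\bar m>\frac{2\log\big(\eta\sqrt\sigma\,\gamma(1+\sqrt\kappa)+\tfrac12\tau\sigma\gamma^2(1+\sqrt\kappa)^2\big)}{\log(1/\kappa)} .$$

Here $\gamma$ bounds the primal-dual solution, $\eta$ and $\tau$ describe the continuity of the value function, and $\sigma$ is an input gain. The constant $\kappa<1$ is a contraction factor, obtained as a maximum over all active sets.

The journal version [4] treats input constraints. Its extensions to tube MPC [5] and to tightened state constraints [6] use the same type of contraction estimate. Linear convergence of the optimizer also underlies the analyses of coupled plant and optimizer dynamics in [7–9].

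A second line of work combines dual gradient methods with constraint tightening [10–13]. Giselsson and Rantzer [10] obtain stability and a cost bound from an online stopping test. Rubagotti, Patrinos and Bemporad [11] obtain stability with a predetermined number of accelerated iterations on a tightened problem. These two papers are the closest predecessors of our accelerated variant.

The present paper asks which of the five constants above govern the budget when no constraint is tightened. The question matters for correctness too. Example 1 satisfies the assumptions of [1] but has no state-independent $\kappa<1$, and it violates the geometric cost bound of [1, Corollary 1].

Our contribution is a stability theorem in which only a multiplier bound $\gamma$ remains. It differs from the bound in [1] in that it also covers the co-state of the initial condition. For problems satisfying the assumptions of [1], the results are as follows.

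| Variant | Stable if | Closed-loop cost $\le J/(1-\varepsilon)$ with | Worst-case budget for cost $\le 2J$ |
|---|---|---|---|
| A: the algorithm of [1] | $\bar m>1+144\gamma^4$ | $\varepsilon=12\gamma^2/\sqrt{\bar m-1}$ | $\Theta(\gamma^4)$ |
| B: mean of its last two inputs | $\bar m>2+14\gamma^2$ | $\varepsilon=14\gamma^2/(\bar m-2)$ | $\Theta(\gamma^2)$ |
| C: accelerated, same maps | $\bar m\ge\sqrt2\,\gamma$ | $\varepsilon=2\gamma^2/(\bar m(\bar m+1))$ | $\Theta(\gamma)$ |

Here $J$ is the optimal value of the MPC problem at the initial state. The upper bounds extend to closed convex constraints whenever $\gamma$ exists. If a uniform $\kappa$ does exist, the same proof gives a logarithmic threshold that involves only $\gamma$ and $\kappa$.

Two observations lead to these results. First, the iteration of [1] is an alternating minimization of a symmetric convex function, which gives estimates for its last iterates. Second, the Lyapunov decrease follows by testing the inexact plan against the multiplier of the *next* MPC problem. This replaces the continuity estimate for the value function.

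Several ingredients are known. The iteration is a Peaceman–Rachford splitting [14]. A different descent interpretation of such splittings appears in [15], and sublinear rates for splitting methods and alternating minimization appear in [16,17]. Variant C applies a form of the optimized gradient method [18] to the dual problem, with a metric as in [19] and primal averaging as in [12]. Primal-dual certificates for that method are studied in [20]. We claim novelty for its closed-loop guarantee, and not for the acceleration.

Section 2 states the problem, and Section 3 contains the algorithms and the main theorem. Section 4 treats implementation and long horizons. Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Linear-Quadratic MPC

We consider the problem

$$\begin{aligned}J(x)=\min\;&\sum_{k=0}^{N-1}\ell(x_k,u_k)+\mathcal M(x_N)\\ \text{s.t. }\;&x_0=x,\quad x_{k+1}=Ax_k+Bu_k,\\ &(x_k,u_k)\in\mathbb S,\quad x_k\in\mathbb X\quad(0\le k<N),\qquad x_N\in\mathbb X_N,\end{aligned}\tag{1}$$

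where $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$, $\mathcal M(x)=\|x\|_P^2$ and $\|x\|_Q^2=x^\top Qx$. The feasible states form the set $\mathcal X=\{x: J(x)<\infty\}$. We write $J_k$ for the value function with horizon $k$.

**Assumption 1.** The sets $\mathbb S$ and $\mathbb X_N\subseteq\mathbb X$ are closed, convex and contain the origin. The matrices $Q,R,P$ are symmetric positive definite.

The sets may be unbounded, and the origin may lie on their boundary.

### 2.1 Interconnected systems

In [1], couplings between subsystems are modelled by algebraic states. We regard these as additional inputs and include the algebraic equations in $\mathbb S$. Thus (1) contains the problem class of [1]. Plain input constraints correspond to $\mathbb S=\mathbb R^{n_x}\times\mathbb U$.

### 2.2 Terminal conditions

**Assumption 2.** For every $x\in\mathbb X_N$ there is a $u$ such that

$$(x,u)\in\mathbb S,\qquad Ax+Bu\in\mathbb X_N,\qquad \ell(x,u)+\mathcal M(Ax+Bu)\le\mathcal M(x).\tag{2}$$

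This combines Assumptions 2 and 3 of [1], with the usual understanding that one input provides both invariance and descent. The stability theorem of [1] also requires polyhedral sets and $\mathbb X_N=\mathbb X$, in which case $\mathcal X=\mathbb X$.

## 3 Suboptimal real-time MPC

### 3.1 Preliminaries

Stack the variables as $y=(u_0,y_1,\dots,y_{N-1},x_N)$ with $y_k=(x_k,u_k)$. On this space we use the inner product $\langle y,y'\rangle=y^\top\Sigma y'$, where $\Sigma=\operatorname{diag}(R,Q,R,\dots,Q,R,P)$. The norm $\|\cdot\|$, distances, projections $\Pi$ and orthogonal complements all refer to it. Define

$$\mathbb Y=\{(x,u)\in\mathbb S:\ x\in\mathbb X,\ Ax+Bu\in\mathbb X\},\qquad Y=\{u_0:(x,u_0)\in\mathbb Y\}\times\mathbb Y^{N-1}\times\mathbb X_N .$$

Let $r(y)$ have the blocks $r_k(y)=Ax_k+Bu_k-x_{k+1}$, $0\le k<N$, with $x_0=x$. Put $L=\{y:r(y)=0\}$. As in [1], the algebraic equations may be repeated in the definition of $L$, which affects none of the proofs. Both $Y$ and $L$ depend on $x$, but the subspace $L_0$ parallel to $L$ does not. For $x\in\mathcal X$,

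$$J(x)=\|x\|_Q^2+\|y^\star\|^2,\qquad y^\star=\operatorname*{argmin}_{y\in Y\cap L}\|y\|^2 .\tag{3}$$

Let $\mathcal A$ be the linear part of $r$. A multiplier $\lambda=(\lambda_0,\dots,\lambda_{N-1})$ is represented by the vector $\nu(\lambda)=\Sigma^{-1}\mathcal A^\top\lambda\in L_0^\perp$, for which

$$\lambda^\top r(y)=\langle\nu(\lambda),y-y^\star\rangle\le\|\nu(\lambda)\|\operatorname{dist}(y,L).\tag{4}$$

The quadratic forms $F(y)$ and $F^\star(2\lambda)$ of [1] are $\|y\|^2$ and $\|\nu(\lambda)\|^2$. For $\nu\in L_0^\perp$ we set

$$G_\nu(y)=\|y\|^2+2\langle\nu,y-y^\star\rangle-\|y^\star\|^2,\qquad \operatorname{gap}(\nu)=-\min_{y\in Y}G_\nu(y)\ge0 .$$

A multiplier is optimal if its gap is zero.

### 3.2 Algorithms

In this notation, the decoupled QPs of [1] minimize $\|\xi\|^2+2\langle\nu^m,\xi\rangle+\|\xi-y^m\|^2$ over $Y$, and the coupled QP is a projection onto $L$. Variant A below is therefore the algorithm of [1].

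> **Algorithm 1 (Variants A and B).** Choose any $y^1$ and any $\nu^1\in L_0^\perp$.
>
> 1. Measure $x$. If $\|y^1\|^2+\|\nu^1\|^2>\gamma^2\|x\|_Q^2$, scale $(y^1,\nu^1)$ so that equality holds.
> 2. For $m=1,\dots,\bar m$, compute
>    - a) $\xi^m=\Pi_Y\big(\tfrac12(y^m-\nu^m)\big)$,
>    - b) $y^{m+1}=\Pi_L(2\xi^m-y^m)$ and $\nu^{m+1}=\nu^m+2\xi^m-y^m-y^{m+1}$.
> 3. Apply the first input of $\hat\xi=\xi^{\bar m}$ (Variant A, $\bar m\ge2$) or of $\hat\xi=\tfrac12(\xi^{\bar m-1}+\xi^{\bar m})$ (Variant B, $\bar m\ge3$).
> 4. Shift the primal iterate and the multipliers by one stage, pad with zeros, and return to Step 1 with this initial guess.

The third variant uses the same two projections with the weights $a_m=m+1$ and their sums $S_m=m(m+3)/2$.

> **Algorithm 2 (Variant C).**
>
> 1. Measure $x$ and set $\mu^0=w^0=0$.
> 2. For $m=1,\dots,\bar m$, compute
>    - a) $\nu^m=(S_{m-1}\mu^{m-1}+a_mw^{m-1})/S_m$ and $\xi^m=\Pi_Y(-\nu^m)$,
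>    - b) $g^m=\xi^m-\Pi_L(\xi^m)$, $\ \mu^m=\nu^m+g^m$ and $w^m=w^{m-1}+a_mg^m$.
> 3. Apply the first input of $\hat\xi=S_{\bar m}^{-1}\sum_{m=1}^{\bar m}a_m\xi^m$ and return to Step 1.

In all variants $\hat\xi\in Y$. Hence the applied input is admissible and the next state lies in $\mathbb X$. We denote the closed-loop trajectory by $(x(t),u(t))$ and its cost by $J^{\rm cl}=\sum_{t\ge0}\ell(x(t),u(t))$.

### 3.3 Convergence properties

For Algorithm 1, put $v^m=\frac12(y^m-\nu^m)$ and $n^m=v^m-\xi^m$. Let $\bar y=\Pi_L(0)$, and let $\mathcal R=I-2\Pi_{L_0}$, which is an orthogonal reflection. Step 2b) gives $y^{m+1}+\nu^{m+1}=-2n^m$ with $y^{m+1}\in L$ and $\nu^{m+1}\in L_0^\perp$. Hence $y^{m+1}=\bar y-2\Pi_{L_0}n^m$ and $v^{m+1}=y^{m+1}+n^m$, that is,

$$\xi^m=\Pi_Y(v^m),\qquad n^m=v^m-\xi^m,\qquad v^{m+1}=\bar y+\mathcal Rn^m .\tag{5}$$

This iteration need not contract uniformly in $x$.

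**Example 1.** Let $x=(a,b)$ with $a^+=a+u$ and $b^+=0$. Take $\mathbb U=[-1,0]$, $\mathbb X=\mathbb X_N=[0,1]\times[-1,1]$, $N=1$, $Q=I$, $R=1$ and $P=\operatorname{diag}(\varphi,1)$, where $\varphi=(1+\sqrt5)/2$. The matrix $P$ solves the Riccati equation, and the unconstrained optimal law $u=-a/\varphi$ is admissible. So Assumption 2 holds, and $J=\mathcal M$ is the optimal infinite-horizon cost on $\mathbb X$.

The vector $d=(1,-1/\varphi,0)$ lies in $L_0^\perp$ and has $\|d\|^2=\varphi$. Moreover, $\bar y=-(a/\varphi)d$, and $\Pi_Y(td)=0$ for $t\ge0$. Let $\gamma\ge2$ and start at $x=(a,1)$, $a=1/(2\bar m)$, with $y^1=0$ and $\nu^1=-d$. No rescaling takes place, and (5) gives

$$v^m=\Big(\frac12-\frac{(m-1)a}{\varphi}\Big)d,\qquad \xi^m=0\qquad(1\le m\le\bar m).$$

Thus $\|\xi^{\bar m}-y^\star\|\ge1/(2\varphi\bar m)$. The applied input is zero, so

$$J^{\rm cl}\ge J(x)+a^2\ge\Big(1+\frac1{8\bar m^2}\Big)J(x).$$

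For this fixed problem, neither the worst-case error nor the worst-case loss decays geometrically in $\bar m$.

The following estimates replace the contraction. They are proven in Appendix A.

**Theorem 1.** *Let Assumption 1 hold and let $x\in\mathcal X$. For $\nu\in L_0^\perp$, put $D=\frac12\|(y^1-\nu^1)-(y^\star-\nu)\|$.*

*(a) The iterates of Algorithm 1 satisfy*

$$\|\xi^m-y^\star\|^2\le\frac{2D^2+m\operatorname{gap}(\nu)}{m-1}\qquad(m\ge2).\tag{6}$$

*(b) If $\nu$ is optimal, the output of Variant B satisfies*

$$\operatorname{dist}(\hat\xi,L)\le\frac{D}{\bar m-2},\qquad G_\nu(\hat\xi)\le\frac{4D^2}{\bar m-2}.\tag{7}$$

*(c) The output of Variant C satisfies*

$$\|\hat\xi\|^2+\frac{\bar m(\bar m+1)}2\operatorname{dist}(\hat\xi,L)^2\le\|y^\star\|^2.\tag{8}$$

### 3.4 Recursive feasibility and exponential stability

The part of the Lagrangian that involves neither $x$ nor $u_0$ is

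$$T(y,\lambda)=\sum_{k=1}^{N-1}\big[\ell(y_k)+2\lambda_k^\top r_k(y)\big]+\mathcal M(x_N)-2\lambda_0^\top x_1 .$$

Thus $T(y,\lambda)+2\lambda_0^\top z$ is the Lagrangian of the problem that remains if the next state is $z$.

**Assumption 3.** There are constants $\gamma>0$ and $\delta\in[0,1)$ with the following properties.

a) For every $x\in\mathcal X$ there is an optimal multiplier $\nu^\star$ with $\|y^\star\|^2+\|\nu^\star\|^2\le\gamma^2\|x\|_Q^2$.

b) For every $z\in\mathcal X$ there is a $\lambda$ with $\|\nu(\lambda)\|\le\gamma\|z\|_Q$ such that

$$T(y,\lambda)+2\lambda_0^\top z\ge J(z)-\delta\|z\|_Q^2\quad\text{for all }y_1,\dots,y_{N-1}\in\mathbb Y,\ x_N\in\mathbb X_N.\tag{9}$$

Part a) is Assumption 4 of [1]. Part b) may require a larger $\gamma$, but it does not restrict the problem class of [1], as the next result shows. Its proof is in Appendix B.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

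*(a) If all sets are polyhedra, Assumption 3 holds with $\delta=0$ and some finite $\gamma$.*

*(b) Let $\mathbb X_N=\mathbb X$, $P\preceq pQ$, and $\|Ax+Bu\|_Q^2\le\sigma\ell(x,u)$ for all $(x,u)$. Suppose that one of the following holds.*

- *Condition (2) can be met at every $x\in\mathbb R^{n_x}$. In this case put $\chi=1$.*
- *The set $\mathbb X$ is bounded, and (2) can be met at every $x$ within $Q$-distance $\varrho>0$ of $\mathbb X$. In this case put $\chi=1+\max_{x\in\mathbb X}\|x\|_Q/\varrho$.*

*Then Assumption 3 holds for every $N$ with $\delta=0$ and $\gamma^2=p+(1+\sqrt\sigma)^2\chi^2p^3$.*

Setting $y=0$ in (9) shows that $J\le p\|\cdot\|_Q^2$ on $\mathcal X$ for some $p\ge1$, because $\lambda\mapsto\|\nu(\lambda)\|$ is a norm.

To cover sets $\mathbb X$ that are not invariant, call $\bar J\in(0,\infty]$ an *admissible level* if every $z$ with $J(z)<\bar J$ lies in the interior of $\mathcal X$ relative to $\mathbb X$. If $\mathcal X=\mathbb X$, then $\bar J=\infty$ is admissible. Our main result is proven in Appendix C.

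**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $\bar J$ be an admissible level. For Variants A, B and C, respectively, put*

$$\varepsilon=\frac{12\gamma^2}{\sqrt{\bar m-1}},\qquad \varepsilon=\frac{14\gamma^2}{\bar m-2},\qquad \varepsilon=\frac{2\gamma^2}{\bar m(\bar m+1)} .\tag{10}$$

*Suppose that $\alpha=1-\delta-\varepsilon>0$. Then, for every $x(0)$ with $J(x(0))<\alpha\bar J$ and every initial guess, the closed loop stays in $\mathcal X$, satisfies all constraints, and obeys*

$$\|x(t)\|_Q^2\le\frac p\alpha\Big(1-\frac\alpha p\Big)^t\|x(0)\|_Q^2 .\tag{11}$$

*Variant C does not need Assumption 3a).*

*Suppose in addition that, in Algorithm 1, $\|y^m-y^\star\|^2+\|\nu^m-\nu^\star\|^2$ contracts for $m\ge2$ by a factor $\kappa\in(0,1)$ that is independent of the state and the initial guess. Then one may also take $\varepsilon=8\gamma^2\kappa^{(\bar m-3)/2}$ for Variants A and B with $\bar m\ge3$.*

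Under the assumptions of [1] we have $\delta=0$ and $\bar J=\infty$. The three variants are then exponentially stable on all of $\mathbb X$ if, respectively,

$$\bar m>1+144\gamma^4,\qquad \bar m>2+14\gamma^2,\qquad \bar m\ge\sqrt2\,\gamma .$$

### 3.5 Performance

**Corollary 1.** *Under the assumptions of Theorem 2, $J^{\rm cl}\le J(x(0))/\alpha$.*

**Proof.** Appendix C constructs a function $V$ with $0\le V\le J$ and $V(x(t+1))\le V(x(t))-\alpha\,\ell(x(t),u(t))$. Summing over $t$, as in relaxed dynamic programming [21], gives the claim. ∎

## 4 Implementation on embedded hardware

### 4.1 Pre-computed maps

For polyhedral constraints, $\Pi_Y$ is evaluated in parallel by the single-stage explicit maps of [1, Section 4.1]. The projection $\Pi_L$ uses the Riccati factorization of [1, Section 4.2]. All variants therefore share their offline data and the order of their cost per iteration.

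Variant B stores one additional input vector. Variant C stores a fixed number of trajectories and does not use $\gamma$ online. It needs no rescaling and defines a static feedback law.

### 4.2 Long horizons

The constant in Proposition 1(a) may depend on $N$. Inexact multipliers remove this dependence from the budget, without strict feasibility or boundedness of the constraint sets. The proof is in Appendix D.

**Corollary 2.** *Let Assumption 1 hold with polyhedral sets and $\mathbb X_N=\mathbb X$. Suppose that $J_k\le p\|\cdot\|_Q^2$ on $\mathbb X$ for all $k\ge1$. In Step 1 of Algorithm 1, replace $\gamma$ by any fixed $\gamma_0\ge0$.*

*For every $\alpha\in(0,1)$ there are $\bar m_0$ and $N_0$ such that all three variants satisfy the constraints, the estimate (11) and $J^{\rm cl}\le J(x(0))/\alpha$ for all $x(0)\in\mathbb X$, $\bar m\ge\bar m_0$ and $N\ge N_0$. Under Assumption 2, the bound on $J_k$ is automatic and one can take $N_0=1$.*

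## 5 Worst-case examples

Let $\mathcal P(\gamma)$ be the class of polyhedral problems with $\mathbb S=\mathbb R^{n_x}\times\mathbb U$ and $\mathbb X_N=\mathbb X$ that satisfy Assumptions 1–3 with the given $\gamma$ and $\delta=0$. Their dimensions and horizons are arbitrary.

To compare Variant C with other designs, we use a model patterned on the linear-span lower bounds of convex optimization [22]. A *splitting controller with budget $\bar m$* keeps an unlimited list of vectors, initially only zero. At each sampling time it may extend the list by

- linear combinations with arbitrary, possibly data-dependent, coefficients;
- the primal and dual shifts of Step 4;
- any number of applications of $\Pi_Y$ and at most $\bar m$ applications of $\Pi_L$.

It applies the first input of a listed vector that lies in $Y$. This model includes Variant C, and Variants A and B with zero initial guess. It also allows restarts and adaptive step sizes.

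**Theorem 3.** *Let $\gamma\ge2$. In each of the following cases, there is a problem in $\mathcal P(\gamma)$ and a state $x(0)\ne0$ with the stated property.*

*(a) If $\bar m\ge2$, Variant A has $J^{\rm cl}\ge\big(1+\frac{\gamma^4}{64\bar m}\big)J(x(0))$ for some initial guess.*

*(b) If $\bar m\ge3$, Variant B has $J^{\rm cl}\ge\big(1+\frac{\gamma^2}{20\bar m}\big)J(x(0))$ for some initial guess.*

*(c) If $3\le\bar m\le\gamma^2/100$, the closed loops of Variants A and B diverge from the zero initial guess.*

*(d) If $1\le\bar m\le\gamma/250$ and $C>0$ is given, every splitting controller with budget $\bar m$ has $J^{\rm cl}>CJ(x(0))$.*

*(e) If $\bar m\ge\gamma/250\ge1$, every splitting controller with budget $\bar m$ has $J^{\rm cl}\ge\big(1+10^{-8}\frac{\gamma^2}{\bar m^2}\big)J(x(0))$.*

The examples are constructed in Appendix E, with no attempt to optimize the constants.

Consider the smallest budget beyond which $J^{\rm cl}\le2J(x(0))$ holds throughout $\mathcal P(\gamma)$, for all initial guesses. By Corollary 1 and Theorem 3, it has order $\gamma^4$, $\gamma^2$ and $\gamma$ for Variants A, B and C as $\gamma\to\infty$. Moreover, Variant C is order-optimal among splitting controllers in both $\gamma$ and $\bar m$.

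**Remark 1.** Part (a) concerns the cost. If only stability is required, our results place the worst-case threshold of Variant A between the orders $\gamma^2$ and $\gamma^4$, and that of Variant B at order $\gamma^2$. The examples in (d) and (e) have growing dimension.

## 6 Conclusions

The stability of parallel explicit MPC can be certified from a multiplier bound alone. This gives a proof for the algorithm of [1] that remains valid when no uniform contraction rate exists. Averaging two inputs lowers the worst-case budget for a fixed cost ratio from order $\gamma^4$ to order $\gamma^2$. Acceleration lowers it to order $\gamma$, which no splitting controller can improve. The results concern the undisturbed closed loop, and we give a closed formula for $\gamma$ only under the conditions of Proposition 1(b).

## A Proof of Theorem 1

### A.1 Algorithm 1 as an alternating minimization

Put $e^j=\xi^j-y^\star$, and let $\Delta(n)=\sup_{y\in Y}\langle n,y-y^\star\rangle\ge0$. Since $n^j$ is normal to $Y$ at $\xi^j$, we have $\Delta(n^j)=\langle n^j,e^j\rangle$. Define

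$$\Phi(n,n')=\Delta(n)+\Delta(n')+\tfrac12\|\bar y-y^\star+\mathcal Rn-n'\|^2 .$$

The isometry $-\mathcal R$ fixes $\bar y-y^\star\in L_0$ and maps $\mathcal Rn-n'$ to $\mathcal Rn'-n$. Hence $\Phi$ is symmetric.

By Moreau's decomposition for the set $Y-y^\star$, the vector $n^{j+1}$ minimizes $\Delta(n')+\frac12\|v^{j+1}-y^\star-n'\|^2$. By (5), it therefore minimizes the $1$-strongly convex function $\Phi(n^j,\cdot)$. For $j\ge2$, set

$$E_j=\Phi(n^{j-1},n^j)=\Delta(n^{j-1})+\Delta(n^j)+\tfrac12\|e^j\|^2,\qquad d_j=\|n^{j+1}-n^{j-1}\| .$$

Symmetry and strong convexity give

$$E_j=\Phi(n^j,n^{j-1})\ge E_{j+1}+\tfrac12d_j^2 .\tag{A.1}$$

Since $I-\Pi_Y$ is nonexpansive, also $d_{j+1}\le\|v^{j+2}-v^j\|=d_j$.

### A.2 Estimates for the last iterates

Let $\tilde n=-\frac12(y^\star+\nu)$ and $\tilde v=y^\star+\tilde n$. Then $\tilde v=\bar y+\mathcal R\tilde n$ and $\|v^1-\tilde v\|=D$. We have $v^j-\tilde v=e^j+(n^j-\tilde n)$ and $\|v^{j+1}-\tilde v\|=\|n^j-\tilde n\|$. Using $G_\nu(\xi^j)=\|e^j\|^2-4\langle\tilde n,e^j\rangle$, we obtain

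$$\|v^j-\tilde v\|^2-\|v^{j+1}-\tilde v\|^2=\tfrac12\|e^j\|^2+2\Delta(n^j)+\tfrac12G_\nu(\xi^j).\tag{A.2}$$

Summing over $j=1,\dots,m$ yields

$$\sum_{j=2}^mE_j\le D^2+\frac m2\operatorname{gap}(\nu).\tag{A.3}$$

By (A.1), each term on the left is at least $E_m\ge\frac12\|e^m\|^2$. This proves (6).

Now let $\operatorname{gap}(\nu)=0$ and $m=\bar m\ge3$. By (A.1) and the monotonicity of $d_j$, we have $E_j\ge\frac12(m-j)d_{m-1}^2$ for $2\le j\le m$. Thus (A.3) gives $\frac14(m-1)(m-2)d_{m-1}^2\le D^2$, and so

$$d_{m-1}\le\frac{2D}{m-2}.$$

For $j\ge2$, (5) shows that $\xi^j-\Pi_L(\xi^j)=\Pi_{L_0^\perp}(n^{j-1}-n^j)$. Averaging over $j=m-1,m$ gives $\operatorname{dist}(\hat\xi,L)\le\frac12d_{m-1}$.

All terms on the right of (A.2) are now nonnegative, so $\|v^j-\tilde v\|\le D$ for all $j$. Convexity of $G_\nu$ and (A.2) give

$$G_\nu(\hat\xi)\le\|v^{m-1}-\tilde v\|^2-\|v^{m+1}-\tilde v\|^2\le2D\|v^{m+1}-v^{m-1}\|=2Dd_{m-1}.$$

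This proves (7).

### A.3 The accelerated variant

Let $g(y)=y-\Pi_L(y)=\Pi_{L_0^\perp}y-\bar y$ and $K(y)=\|y\|^2-\|g(y)\|^2$. The function $K$ is convex, since its quadratic part is $\|\Pi_{L_0}y\|^2$. The vectors $\nu^m,\mu^m,w^m$ lie in $L_0^\perp$.

At $\xi^m$, the convex function $K+2\langle\mu^m,g(\cdot)\rangle$ has the gradient $2(\xi^m+\nu^m)$. Since $\xi^m=\Pi_Y(-\nu^m)$, the point $\xi^m$ minimizes this function over $Y$. Call the minimum $\psi_m$. Evaluating at $y^\star$, and evaluating the previous function at $\xi^m$, gives

$$\psi_m\le\|y^\star\|^2,\qquad \psi_{m-1}\le K(\xi^m)+2\langle\mu^{m-1},g^m\rangle .$$

The second inequality is not needed for $m=1$, because $S_0=0$. Step 2 gives $S_m\mu^m-S_{m-1}\mu^{m-1}=a_mw^{m-1}+S_mg^m$. Since $2S_m\ge a_m^2$, it follows that

$$\begin{aligned}S_m\psi_m-S_{m-1}\psi_{m-1}&\ge a_mK(\xi^m)+2a_m\langle w^{m-1},g^m\rangle+2S_m\|g^m\|^2\\&\ge a_mK(\xi^m)+\|w^m\|^2-\|w^{m-1}\|^2 .\end{aligned}$$

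Sum over $m$, apply Jensen's inequality to $K$, and use $w^{\bar m}=S_{\bar m}g(\hat\xi)$. The result is

$$\|y^\star\|^2\ge\|\hat\xi\|^2+(S_{\bar m}-1)\|g(\hat\xi)\|^2 .$$

As $S_{\bar m}-1\ge\bar m(\bar m+1)/2$, this proves (8). ∎

## B Proof of Proposition 1

Treat $x_0$ as a variable. We call $(\lambda_{-1},\dots,\lambda_{N-1})$ a *co-state sequence* at $x$ if

$$\sum_{k=0}^{N-1}\big[\ell(x_k,u_k)+2\lambda_k^\top(Ax_k+Bu_k-x_{k+1})\big]+\mathcal M(x_N)+2\lambda_{-1}^\top(x-x_0)\ge J(x)\tag{B.1}$$

for all $(x_k,u_k)\in\mathbb Y$ and $x_N\in\mathbb X_N$. Put $\Lambda^2=\sum_{k=-1}^{N-1}\|\lambda_k\|_{Q^{-1}}^2$.

Fixing $x_0=x$ shows that $(\lambda_0,\dots,\lambda_{N-1})$ is an optimal multiplier. Moreover, $(\lambda_{-1},\dots,\lambda_{N-2})$ satisfies (9) for $z=x$ and $\delta=0$. To see this, extend $(y_1,\dots,y_{N-1},x_N)$ by one step according to (2) and insert the result in (B.1). The last residual vanishes, and the cost does not increase.

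By the triangle inequality, $\sum_k\|(\mathcal Ay)_k\|_Q^2\le s^2\|y\|^2$ with

$$s=\sqrt\sigma+\max\{1,\lambda_{\max}(P^{-1}Q)\}^{1/2}.$$

Here $\sigma$ is as in part (b), and such a constant always exists. By duality, both multipliers above satisfy

$$\|\nu(\lambda)\|\le s\Lambda,\tag{B.2}$$

where $s$ is independent of $N$. It remains to bound $\Lambda$ and $\sqrt{J(x)}$ by multiples of $\|x\|_Q$.

**(a)** The problem is a feasible convex QP, so KKT multipliers exist. By Carathéodory's theorem for cones, they can be chosen with support on linearly independent constraint rows. There are finitely many such sets of rows, and they do not depend on $x$. The stationarity condition therefore gives a co-state sequence with $\Lambda\le H\sqrt{J(x)}$, where $H$ is independent of $x$. Inserting zero in (B.1) gives $J(x)\le2\Lambda\|x\|_Q$. Hence $\sqrt{J(x)}\le2H\|x\|_Q$ and $\Lambda\le2H^2\|x\|_Q$.

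**(b)** Let $\hat J_0=\mathcal M$ and, for $x\in\mathbb R^{n_x}$,

$$\hat J_k(x)=\min_u\{\ell(x,u)+\hat J_{k-1}(Ax+Bu):\ (x,u)\in\mathbb S,\ Ax+Bu\in\mathbb X\}.$$

Then $\hat J_k=J_k$ on $\mathbb X$. By induction, $\hat J_k\le\mathcal M\le p\|\cdot\|_Q^2$ wherever (2) can be met. The function $\hat J_k^{1/2}$ is convex, being a partial minimum of a norm over a convex set. It is finite, and hence continuous, on a neighborhood of $\mathbb X$.

Let $g$ be a subgradient of $\hat J_k^{1/2}$ at $x\in\mathbb X$. Testing it on the $Q$-ball of radius $\varrho$ around $x$ gives $\varrho\|g\|_{Q^{-1}}\le\sqrt p\,(\|x\|_Q+\varrho)$. Thus $\|g\|_{Q^{-1}}\le\chi\sqrt p$, where we let $\varrho\to\infty$ in the first case. By the chain rule,

$$x\in\mathbb X,\quad 2\lambda\in\partial\hat J_k(x)\quad\Longrightarrow\quad\|\lambda\|_{Q^{-1}}^2\le\chi^2p\,\hat J_k(x).\tag{B.3}$$

Let $(x_k^\star,u_k^\star)$ be optimal for (1), and choose $2\lambda_{-1}\in\partial\hat J_N(x)$. Suppose that $2\lambda_{k-1}\in\partial\hat J_{N-k}(x_k^\star)$. Then $(x_k^\star,u_k^\star)$ minimizes

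$$\ell(x',u')+\hat J_{N-k-1}(Ax'+Bu')-2\lambda_{k-1}^\top x'$$

over $(x',u')\in\mathbb Y$. The subdifferential sum and chain rules apply, since $\hat J_{N-k-1}$ is continuous at $x_{k+1}^\star$. They give a $2\lambda_k\in\partial\hat J_{N-k-1}(x_{k+1}^\star)$ such that the same point minimizes $\ell(x',u')+2\lambda_k^\top(Ax'+Bu')-2\lambda_{k-1}^\top x'$ over $\mathbb Y$. Finally, $x_N^\star$ minimizes $\mathcal M(x')-2\lambda_{N-1}^\top x'$. Adding these minimality statements proves (B.1).

Since $\ell(x_k^\star,u_k^\star)\ge\hat J_{N-k}(x_k^\star)/p$, we have $\hat J_{N-k}(x_k^\star)\le(1-1/p)^kp\|x\|_Q^2$. Hence (B.3) gives $\Lambda^2\le\chi^2p^3\|x\|_Q^2$. Condition (2) near the origin forces $P\succeq Q$, so $s=1+\sqrt\sigma$. Together with $\|y^\star\|^2\le p\|x\|_Q^2$, this proves the formula for $\gamma$. ∎

## C Proof of Theorem 2

The following lemma turns the estimates of Theorem 1 into closed-loop guarantees.

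**Lemma 1.** *Let Assumptions 1 and 3b) hold, and let $\bar J$ be admissible. Suppose that at every $x\in\mathcal X$ the controller applies the first input of some $\hat\xi\in Y$ with*

$$\|\hat\xi\|^2+2\gamma\zeta\operatorname{dist}(\hat\xi,L)\le\|y^\star\|^2+\varepsilon_1\|x\|_Q^2+\varepsilon_2\zeta^2\qquad\text{for all }\zeta\ge0,\tag{C.1}$$

*where $\varepsilon_1,\varepsilon_2\ge0$. If $0<\alpha\le1-\delta-\varepsilon_1-\varepsilon_2$, the conclusions of Theorem 2 and Corollary 1 hold with this $\alpha$.*

**Proof.** Put $V=J-(\delta+\varepsilon_2)\|\cdot\|_Q^2$. Since $J\ge\|\cdot\|_Q^2$, we have $\alpha J\le V\le J$. Let $V(x)<\alpha\bar J$, let $u$ be the applied input, and put $x^+=Ax+Bu\in\mathbb X$.

Consider any $\theta\in(0,1]$ with $z=\theta x^+\in\mathcal X$, and take the multiplier $\lambda$ of Assumption 3b) at $z$. Setting $y=0$ in (9) gives $\lambda_0^\top z\ge0$, and hence $\lambda_0^\top z\le\lambda_0^\top x^+$. By (9), (4), (C.1) with $\zeta=\|z\|_Q$, and (3),

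$$\begin{aligned}\ell(x,u)+J(z)-\delta\|z\|_Q^2&\le\ell(x,u)+T(\hat\xi,\lambda)+2\lambda_0^\top x^+\\&=\|x\|_Q^2+\|\hat\xi\|^2+2\lambda^\top r(\hat\xi)\\&\le J(x)+\varepsilon_1\|x\|_Q^2+\varepsilon_2\|z\|_Q^2 .\end{aligned}$$

Since $\|x\|_Q^2\le\ell(x,u)$, this implies

$$V(z)\le V(x)-\alpha\,\ell(x,u).\tag{C.2}$$

The set $\mathcal I=\{\theta\in[0,1]:\theta x^+\in\mathcal X\}$ contains $0$, and $J(\theta x^+)\le V(x)/\alpha<\bar J$ on it. The sublevel sets of $J$ are projections of compact sets, so $\mathcal I$ is closed. It is also open in $[0,1]$, because $\bar J$ is admissible and the segment from $0$ to $x^+$ lies in $\mathbb X$. Hence $\mathcal I=[0,1]$.

Thus $x^+\in\mathcal X$, and (C.2) holds for $z=x^+$. By induction it holds along the whole closed loop. Finally, $\alpha\|x\|_Q^2\le V(x)\le p\,\ell(x,u)$ gives (11), and summation gives the cost bound. ∎

It remains to verify (C.1). For Algorithm 1 we take $\nu=\nu^\star$ in Theorem 1. Step 1 and Assumption 3a) give $D\le\sqrt2\,\gamma\|x\|_Q$.

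**Variant A.** If $\|\hat\xi-y^\star\|\le\beta\|x\|_Q$ and $\|y^\star\|\le c\|x\|_Q$, then $\operatorname{dist}(\hat\xi,L)\le\beta\|x\|_Q$, and (C.1) holds with

$$\varepsilon_1=2c\beta+\beta^2+\gamma\beta,\qquad\varepsilon_2=\gamma\beta .\tag{C.3}$$

By (6), we can take $c=\gamma$ and $\beta=2\gamma/\sqrt{\bar m-1}$. Then $\varepsilon_1+\varepsilon_2\le12\gamma^2/\sqrt{\bar m-1}$.

**Variant B.** We have $\|\hat\xi\|^2\le\|y^\star\|^2+G_{\nu^\star}(\hat\xi)+2\|\nu^\star\|\operatorname{dist}(\hat\xi,L)$. By (7), inequality (C.1) holds with

$$\varepsilon_1=\frac{(8+3\sqrt2)\gamma^2}{\bar m-2},\qquad\varepsilon_2=\frac{\sqrt2\,\gamma^2}{\bar m-2},$$

and $8+4\sqrt2<14$.

**Variant C.** By (8) and Young's inequality, (C.1) holds with $\varepsilon_1=0$ and $\varepsilon_2=2\gamma^2/(\bar m(\bar m+1))$.

**Uniform contraction.** Let $\tilde v=\frac12(y^\star-\nu^\star)$. Optimality of $\nu^\star$ means that $y^\star=\Pi_Y(\tilde v)$, so $\|\xi^m-y^\star\|\le\|v^m-\tilde v\|$. For $m\ge2$, orthogonality gives

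$$4\|v^m-\tilde v\|^2=\|y^m-y^\star\|^2+\|\nu^m-\nu^\star\|^2,$$

and $\|v^2-\tilde v\|\le D$ by (A.2). Hence (C.3) applies to Variants A and B with $c=\gamma$ and $\beta=\sqrt2\,\gamma\kappa^{(\bar m-3)/2}$. Then $\varepsilon_1+\varepsilon_2\le8\gamma^2\kappa^{(\bar m-3)/2}$. ∎

## D Proof of Corollary 2

Let $W_K(x)$ be the minimum of $\sum_{k=0}^{K-1}\ell(x_k,u_k)$ over trajectories that start at $x$ and satisfy $(x_k,u_k)\in\mathbb Y$. Since $W_K\le J_K\le p\|\cdot\|_Q^2$, the minimizing trajectory contains a state with $\|x_j\|_Q^2\le p\|x\|_Q^2/K$. Continuing optimally from this state gives

$$J_N(x)\le W_K(x)+\frac{p^2}K\|x\|_Q^2\qquad(N>K).$$

The argument of Appendix B(a) provides co-states for $W_K$ that are bounded by a multiple of $\|x\|_Q$. Pad them with zeros. The remaining costs are nonnegative, so (B.2) gives a constant $\gamma_K$, independent of $N>K$, with two properties:

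1. Assumption 3b) holds with $\gamma=\gamma_K$ and $\delta=p^2/K$, provided $K>p^2$.
2. At every $x\in\mathbb X$ there is a $\nu\in L_0^\perp$ with $\|\nu\|\le\gamma_K\|x\|_Q$ and $\operatorname{gap}(\nu)\le p^2\|x\|_Q^2/K$.

Fix $K$ with $p^2/K\le(1-\alpha)/2$. For Variant C, the claim now follows from Theorem 2.

For Variants A and B, choose $\beta>0$ so small that (C.3), with $c=\sqrt p$ and $\gamma=\gamma_K$, gives $\varepsilon_1+\varepsilon_2\le(1-\alpha)/2$. Choose $K'\ge K$ with $4p^2/K'\le\beta^2$, and apply (6) with the multiplier of the second property for $K'$. Then $D\le\frac12(\sqrt2\gamma_0+\sqrt p+\gamma_{K'})\|x\|_Q$. Hence $\|\hat\xi-y^\star\|\le\beta\|x\|_Q$ for all $N>K'$ and all $\bar m$ above a bound that is independent of $N$. Lemma 1 proves the claim with $N_0=K'+1$.

Under Assumption 2 we have $J_k\le\mathcal M$. The finitely many horizons below $N_0$ are covered by the same argument with the exact multipliers of Proposition 1(a). ∎

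## E Proof of Theorem 3

All examples have $Q=I$ and $R=I$.

### E.1 Lower bounds for Variants A and B

Here $N=1$ and the state is scalar. In each example Assumption 2 holds, so $J\le\mathcal M$, and $\lambda_0=Pz$ satisfies (9) with $\delta=0$.

**(a)** Let $x^+=hu_1$ with $h=\sqrt{\gamma^2-1}$, $P=1$ and $\mathbb X=\mathbb R$. Let $\mathbb U\subset\mathbb R^2$ be the line through $(\cos\phi,\sin\phi)$, where $\sin\phi=1/(2\sqrt{\bar m})$. The input $u=0$ satisfies (2). We have $J(x)=x^2$, $y^\star=\nu^\star=0$ and $\|\nu(\lambda)\|=\gamma|z|$, so the problem lies in $\mathcal P(\gamma)$.

The set $Y$ is the plane with unit normal $\hat n=(-\sin\phi,\cos\phi,0)$, and $L_0^\perp$ is spanned by $(h,0,-1)$. Start at $x=1$ with $y^1=\gamma\hat n$ and $\nu^1=0$. With $c=h/\gamma\ge\sqrt3/2$, recursion (5) gives $n^m=t_m\hat n$, where

$$t_1=\frac\gamma2,\qquad t_{m+1}=-(1-2c^2\sin^2\phi)\,t_m,\qquad u_1^{m+1}=-2c^2\sin\phi\cos^2\phi\;t_m .$$

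Bernoulli's inequality gives $|t_{\bar m-1}|\ge\gamma/4$, and $\cos^2\phi\ge7/8$. Hence $|x(1)|\ge\gamma^2/(8\sqrt{\bar m})$. The claim follows from $J^{\rm cl}\ge1+x(1)^2$.

**(b)** Let $x^+=hu$ with $h=1/(2\sqrt{\bar m})$, $P=1$, $\mathbb U=\mathbb R$ and $\mathbb X=[0,\infty)$. As in (a), $J(x)=x^2$ and the problem lies in $\mathcal P(\gamma)$, since $\sqrt{1+h^2}\le\gamma$. Here $Y=[0,\infty)^2$.

Start at $x=1$ with $y^1=(0,-\gamma)$ and $\nu^1=0$. Then $n^m=(0,-t_m)$, where

$$t_1=\frac\gamma2,\qquad t_{m+1}=\frac{1-h^2}{1+h^2}\,t_m,\qquad u^{m+1}=\frac{2h}{1+h^2}\,t_m .$$

For $m\le\bar m$ we have $t_m\ge\gamma/4$, and $h^2\le1/12$. The applied input is therefore at least $6h\gamma/13$, and its square is at least $\gamma^2/(20\bar m)$.

**(c)** Put $w=\gamma^2/25$ and $h=\sqrt{w-6/5}$. Let $x^+=2x+u_1+hu_2$ with $\mathbb U=\mathbb R\times\{0\}$, $\mathbb X=\mathbb R$ and $P=5$. The input $u_1=-2x$ satisfies (2). We have $\|y^\star\|^2=\frac{10}3x^2$, $\|\nu^\star\|=\frac\gamma3|x|$ and $\|\nu(\lambda)\|=\gamma|z|$, so the problem lies in $\mathcal P(\gamma)$.

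Since $N=1$, the shift returns the zero guess at every sampling time. The space $L_0^\perp$ is spanned by $d=(1,h,-\frac15)$, with $\|d\|^2=w$ and $\bar y=-2xd/w$. Thus $n^m=(0,t_m,0)$, where $t_1=0$ and

$$t_{m+1}=\Big(1-\frac{12}{5w}\Big)t_m-\frac{2hx}w,\qquad u_1^{m+1}=\frac{2(ht_m-x)}w .$$

It follows that $|t_m|\le2(m-1)h|x|/w$, and that $|u_1^m|\le(4m-6)|x|/w$ for $m\ge2$. As $4\bar m\le w$, both variants give $|x^+|\ge(1+6/w)|x|$.

### E.2 Lower bounds for all splitting controllers

Put $h=\gamma/50\ge5$. Both examples are chains of sites $i=1,\dots,n$. Each site has inputs $f_i$ and $g_i$, and we set $f_0=g_0=0$. Both examples satisfy Proposition 1(b) with $p=9$, $\chi=1$ and $\sigma=4+2h^2$. Since $1+\sqrt\sigma\le1.75h$, they lie in $\mathcal P(\gamma)$ for every $N$.

**(d)** Let $\theta=1-1/h$, $\mathbb X=\mathbb R^n$, $P=9I$ and

$$x_i^+=2x_i-hf_i+hg_{i-1},\qquad\mathbb U=\{g_i=\theta f_i\text{ for all }i\}.$$

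The input $f_i=\frac2h\sum_{j\le i}\theta^{i-j}x_j$ gives $x^+=0$ and $\|f\|_2\le2\|x\|_2$. Hence (2) can be met everywhere.

Start at $x(0)=(1,0,\dots,0)$. Linear combinations, shifts and $\Pi_Y$ do not enlarge the set of sites on which the listed vectors are supported. The projection $\Pi_L$ separates into the groups $(x_i,f_i,g_{i-1})$, so it advances the support by at most one site. The same is true of a plant step. With $v=\bar m+1$, the input at time $t$ is therefore supported on the sites $i\le v(t+1)$.

Given an integer $t_\ast\ge1$, choose $n=vt_\ast+1$. Then $f_n(t)=0$ for $t<t_\ast$. The weighted sum $\omega(t)=\sum_i\theta^{1-i}x_i(t)$ satisfies

$$\omega(t+1)=2\omega(t)-h\theta^{1-n}f_n(t),$$

so $\omega(t_\ast)=2^{t_\ast}$. Since $v\le2\bar m\le2h/5$, we have $2\theta^v\ge6/5$. The Cauchy–Schwarz inequality gives

$$\|x(t_\ast)\|_2\ge\frac{(6/5)^{t_\ast}}{\sqrt{vt_\ast+1}} .$$

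This is unbounded in $t_\ast$, whereas $J(x(0))\le9$.

**(e)** Put $k=5\bar m\ge h$ and $n=3k$. Site $i$ has the states $(q_i,b_i,c_i,d_i)$ and a further free input $e_i$. The dynamics are

$$q_i^+=\tfrac12q_i-hf_i+hg_{i-1},\qquad b_i^+=\tfrac12b_i,\qquad c_i^+=e_i-b_i,\qquad d_i^+=q_i .$$

The constraints are $g_i=f_i$ and $|d_i|\le c_i$, and the terminal weight of each site is $\operatorname{diag}(9,9,1,1)$. The input $f=g=0$, $e_i=b_i+|q_i|$ satisfies (2) at every state.

Let $\epsilon=h^2/(12k^2)\le1/12$. Start with $b_i=1$ and $c_i=d_i=0$ for all $i$, with $q_i=2\epsilon$ for $i\le k$, and with $q_i=0$ for $i>k$.

*Support of the first input.* Call $(q,d,f,g)$ the signal variables. Changing their signs at one site is an isometry that preserves $Y$. So if they vanish at a site, they still vanish there after applying $\Pi_Y$. The projection $\Pi_L$ does not mix them with $(b,c,e)$, and it advances their support by at most one site. Hence every splitting controller has $f_i(0)=0$ for $i>2k$.

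*A comparison trajectory.* The constraints force $e_i(t)\ge b_i(t)+|q_i(t)|$, where $b_i(t)=2^{-t}$. Counting $c(t+1)$ and $d(t+1)$ at time $t$ shows that every admissible trajectory costs at least

$$\sum_{t\ge0}\sum_{i=1}^n\big[b_i^2+(b_i+|q_i|)^2+3q_i^2+2f_i^2\big](t),\tag{E.1}$$

with equality if $e_i=b_i+|q_i|$ throughout. Choose this $e$, the first input $f_i^\ast=\epsilon\min\{i,k\}/h$, and $f(t)=0$ for $t\ge1$. Then $q(t)=0$ for $t\ge1$. Since $f_i^\ast\le h/(12k)$, the cost $J^\ast$ of this trajectory is below $10k$, and $\|f^\ast\|_1\le h/4$.

*The loss.* For a splitting controller, put $\tilde f=f(0)-f^\ast$. Then $q_i(1)=-h(\tilde f_i-\tilde f_{i-1})$, so $\|q(1)\|_1\ge h\|\tilde f\|_\infty$. By (E.1),

$$J^{\rm cl}-J^\ast\ge2\|\tilde f\|_2^2+4\tilde f^\top f^\ast+\|q(1)\|_1\ge2\|\tilde f\|_2^2\ge\frac{h^2}{72k}.$$

The last step uses $\tilde f_i=-h/(12k)$ for $i>2k$.

The comparison trajectory tends to zero. We may therefore choose $N$ so large that $J(x(0))\le J^\ast+h^2/(144k)\le11k$. Then

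$$\frac{J^{\rm cl}}{J(x(0))}-1\ge\frac{h^2}{1584k^2}\ge10^{-8}\frac{\gamma^2}{\bar m^2}.\qquad∎$$
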